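\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\asp}{\alpha_{\mathrm{sp}}}
\newcommand{\aG}{\alpha_{\mathrm G}}
\newcommand{\aB}{\alpha_{\mathrm B}}
\newcommand{\psp}{p_{\mathrm{sp}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}

\title{The Price of an Implicit Plan: Parallel Sampling Depth\\
at and above the Reconstruction Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

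\begin{document}
\maketitle

\begin{abstract}
A parallel decoder draws the tokens of each round independently. We ask how
many rounds it needs to generate the $n$ leaves of a $b$-ary broadcast tree
with edge correlation $\theta=b^{-x}$ within forward Kullback--Leibler
divergence $\eps$. Wen, Liang and Lu answered this below the reconstruction
threshold. Above it, their Gaussian exponents match only when $b\theta^4\ge1$,
and in the binary model they prove only a computer-assisted upper bound. We show
that above the threshold every deterministic value-adaptive rule needs at least
of order $n^{2x/(1+2x)}$ rounds, in both models. This determines the Gaussian
exponent for all parameters. At the threshold the Gaussian depth is of order
$\sqrt{n/\eps}\,(\log n)^{-3/2}$. In the binary model, a new value-adaptive
schedule shows that the exponent above the threshold equals $2x/(1+2x)$ for
every $b$ and every $\theta\le0.95$. For $b\ge10$ we determine it for every
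$\theta$. For all $b$, the binary exponent equals $1/2$ at the threshold, is
smaller at every other $\theta$, and tends to zero as $\theta\to1$. For $\theta$
near $1$, fixed schedules need polynomially more rounds than adaptive ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

A masked diffusion model fills a sequence over several rounds and draws the
positions of a round independently \citep{austin2021}. The dependence discarded
in this way limits how few rounds it can use. \citet{wll2026} measured this
limit for hierarchical data. A decoder that may generate the latent hierarchy,
which they call a plan, needs logarithmically many rounds. A decoder restricted
to the tokens needs polynomially many when the correlations are weak. When they
are strong, the early tokens reveal the latent variables and form an implicit
plan. How many rounds does it take to build this plan, and how many are needed
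once it is built?

We work in their model. The complete $b$-ary tree of height $h$, with $b\ge2$,
has $n=b^h$ leaves, and $\theta\in(0,1)$ is the edge correlation. The root is a
uniform sign in the binary model and standard normal in the Gaussian model.
Every other node $v$ is obtained from its parent by
\[
 Z_v=Z_{\mathrm{pa}(v)}F_v\quad\text{(binary)},\qquad
 Z_v=\theta Z_{\mathrm{pa}(v)}+\sqrt{1-\theta^2}\,G_v\quad\text{(Gaussian)},
\]
with independent flips $F_v\in\{\pm1\}$ of mean $\theta$ and independent
standard normal $G_v$. The leaf depth $D_\eps$ is the least number of rounds in
which a deterministic value-adaptive rule generates the leaves within forward
Kullback--Leibler (KL) divergence $\eps$ (Definition~\ref{def:depth}). Write
$\theta=b^{-x}$, so that the reconstruction threshold $b\theta^2=1$ is $x=1/2$,
and put
\begin{equation}\label{eq:exponents}
 \asp=\frac{2x}{1+2x},\qquad \aG=\max\Bigl\{\asp,\ \frac1{4(1-x)}\Bigr\}.
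\end{equation}

\citet[Section~4]{wll2026} prove that $D_\eps\asymp\min\{n,(n/\eps)^{1/(4x)}\}$
below the threshold. Above it they place the Gaussian exponent between
$1/(4(1-x))$ and $\aG$, which leaves a gap for $1/4<x<1/2$. For the binary model
with $0.02\le\theta\le0.98$ they obtain an upper exponent
$a_{\mathrm{bin}}\in[\asp,1/2)$ by interval arithmetic, and they leave the lower
bound open. The difficulty is that a rule decides when each ancestor becomes
known, and in the binary model the values it sees also change the remaining
correlations.

We close the Gaussian gap, and we determine the binary exponent unless both
$b\le9$ and $\theta>0.95$. The paper makes three contributions.
\begin{itemize}
\item \emph{The price of an implicit plan.} A round that reveals much about an
ancestor must lose dependence among its leaves (Proposition~\ref{prop:round}).
This gives the lower exponent $\asp$ in both models (Theorem~\ref{thm:lower}).
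The Gaussian exponent above the threshold is therefore $\aG$. We also find the
Gaussian depth up to constant factors, the threshold included, except when
$b\theta^4=1$ (Theorem~\ref{thm:gauss}).
\item \emph{The binary exponent.} A schedule that ranks the leaves by their
posterior correlation with each ancestor attains $\asp$ whenever
$\theta\le0.95$. For $b\ge10$ its exponent is optimal at every $\theta$ above
the threshold (Theorem~\ref{thm:binary}). For $b=2$ and $\theta=0.8,0.85,0.9$,
the exponents are $0.392,0.319,0.233$, against the earlier upper bounds
$0.447,0.379,0.307$.
\item \emph{The peak and the role of adaptivity.} The binary exponent has a
unique maximum on $(0,1)$, equal to $1/2$ and located at the threshold
(Corollary~\ref{cor:peak}). The proof needs no computer. For strong
correlations, no fixed schedule attains the exponent
(Proposition~\ref{prop:fixed}).
\end{itemize}
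Table~\ref{tab:depths} compares the bounds.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
regime & \citet{wll2026} & this paper & theorem\\
\midrule
Gaussian, $x=1/2$ & $\sqrt n/h^2\lesssim D_\eps\lesssim\sqrt n$
 & $D_\eps\asymp\sqrt n/h^{3/2}$ & \ref{thm:gauss}\\
Gaussian, $1/4<x<1/2$ & exponent in $[1/(4(1-x)),\aG]$
 & $D_\eps\asymp n^{\aG}$ & \ref{thm:gauss}\\
Gaussian, $x<1/4$ & $n^{\aG}$ up to powers of $h$
 & $D_\eps\asymp n^{\aG}$ & \ref{thm:gauss}\\
binary, $x=1/2$ & no lower bound & exponent $1/2$ & \ref{thm:lower}\\
binary, $x<1/2$ & exponent $\le a_{\mathrm{bin}}$ if $0.02\le\theta\le0.98$
 & exponent in $[\asp,\aB]$ & \ref{thm:lower}, \ref{thm:binary}\\
\quad with $\theta\le0.95$ & no lower bound & exponent $\asp$ & \ref{thm:binary}\\
\quad with $b\ge10$ & no lower bound & exponent $\aB$ & \ref{thm:binary}\\
\bottomrule
\end{tabular}
\caption{Leaf depth at fixed $\eps$. The exponent $\aB\le\aG$ is defined
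in~\eqref{eq:aB}.}
\label{tab:depths}
\end{table}

Section~\ref{sec:model} recalls the rules and their cost.
Section~\ref{sec:round} derives the lower bound common to both models,
Section~\ref{sec:depth} determines the depth, and Section~\ref{sec:conclusion}
lists what remains open. The appendices contain the proofs.

\subsection{Related Work}

We discuss first the depth of parallel decoding and then inference on trees.
\citet{benhamu2025} express the error of a deterministic rule through the total
correlations of its batches, and \citet{wen2026} introduce serial depth. The
closest work is \citet{wll2026}. From it we take the problem, the stages that go
from sparse to dense leaves, the height above which a stage saturates its
ancestors, the count of colliding leaves, and the idea of bounding path
correlations by a weighted one-step inequality and a linear estimator. The
exponent $\asp$ appears there as one term of an upper bound, and all schedules
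there are fixed. \citet{li2026random} and \citet{wu2026} show that mixing over
random schedules can change the number of rounds. Our lower bounds concern
deterministic rules.

The threshold and the linear estimator of the root go back to \citet{ks1966} and
\citet{ekps2000}. We use the theorem of \citet{yp2022} that belief propagation
has the same limit from every informative initialization, which \citet{mns2014}
had proved for large signal-to-noise ratio. Replacing a symmetric channel by a
binary symmetric channel with the same $\chi^2$ information is a method of
\citet{rp2019}, applied to trees by \citet{grp2020}. Fractional moments of
posterior quantities are a known tool at low noise \citep{km2011,mns2014}. Our
moment bound for sums of path weights follows the usual expansion for
multiplicative cascades \citep{kp1976}.

\section{Broadcast Trees and Leaf Depth}\label{sec:model}

This section recalls the setting. Section~\ref{sec:notation} introduces the
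notation, and Section~\ref{sec:rules} gives the depth and the cost identity.

\subsection{Notation}\label{sec:notation}

Leaves have height $0$. The set of all leaves is $\cL$, the set of leaves below
$v$ is $L(v)$, and $X_i=Z_i$ for a leaf $i$. Two leaves \emph{meet at height}
$t$ if their nearest common ancestor has height $t$. We put
\[
 T=b\theta^2=b^{1-2x},\qquad \eta=1-\theta^2,\qquad J=\operatorname{artanh}\theta .
\]
Positive constants $c,C$, and those implied by $\asymp$, may depend on $b$,
$\theta$ and auxiliary parameters fixed in a proof. They never depend on $h$,
$\eps$ or the rule. Let $P_s$ consist of the leftmost leaf of each subtree of
height $s$, and let $N_s=P_{s-1}\setminus P_s$. A \emph{staged} rule generates
the single leaf of $P_h$ and then $N_h,N_{h-1},\dots,N_1$. Stage $s$ is the part
that generates $N_s$.

\subsection{Rules and Their Cost}\label{sec:rules}

\begin{definition}[Rules and depth; \citealp{wen2026,wll2026}]\label{def:depth}
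In round $t$, a rule chooses a nonempty batch $S_t\subseteq\cL\setminus R_t$ as
a deterministic function of the state $(R_t,x_{R_t})$, where $R_t$ is the set
generated so far. It draws the leaves of $S_t$ independently from their
conditional marginals under the leaf law $P$. The depth $D_\eps$ is the least
$D$ for which some rule stops within $D$ rounds on every history and has an
output law $Q$ with $\KL(P\|Q)\le\eps$. A fixed schedule is a rule that ignores
the values.
\end{definition}

Let $\TC(X_S\mid x_R)$ be the KL divergence of the conditional law of $X_S$ from
the product of its marginals. The cost identity
(\citealp{benhamu2025}; \citealp[Section~3.1]{wll2026}) states that
\begin{equation}\label{eq:cost}
 \KL(P\|Q)=\E_P\sum_t\TC(X_{S_t}\mid X_{R_t}).
\end{equation}
We always run rules on a sample from $P$. A reachable state $(R,x_R)$ is reached
exactly when $X_R=x_R$, so conditioning on it is ordinary conditioning. Total
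correlation is superadditive over disjoint subsets of $S$, and it is at least
the mutual information between any two such subsets. Learned conditionals only
add a nonnegative term to~\eqref{eq:cost}, so the lower bounds below apply to
them too.

\section{The Information in a Round}\label{sec:round}

This section bounds what one round can reveal about an ancestor and deduces a
lower bound on the depth. Given a state $(R,x_R)$, a node $u\notin R$ and a set
$A\subseteq\cL\setminus R$, let
\[
 \delta(u;A)=\frac{\Var(\E[Z_u\mid X_A,x_R]\mid x_R)}{\Var(Z_u\mid x_R)}
\]
be the fraction of the remaining variance of $Z_u$ that $A$ explains.

\begin{proposition}[Information per round]\label{prop:round}
In both models, for every state, every node $v$ of height $k\ge1$ and every
$S\subseteq L(v)\setminus R$,
\[
 \delta(v;S)\le\theta^{2k}+C\sqrt{\TC(X_S\mid x_R)} .
\]
\end{proposition}

A single leaf explains at most $\theta^{2k}$. To explain more, a batch must hold
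information in two branches below some node, and these branches are then
dependent.

\begin{theorem}[The price of an implicit plan]\label{thm:lower}
In both models, for all $h\ge1$ and $n^{-2x}\le\eps\le1/2$,
\[
 D_\eps\ge c\,(n/\eps)^{\asp}\quad\text{if }b\theta^2>1,\qquad
 D_\eps\ge c\,\sqrt{n/\eps}\;h^{-3/2}\quad\text{if }b\theta^2=1 .
\]
\end{theorem}

Above the threshold, the leaves below a node carry a constant amount of
information about it, even given all other leaves. Every rule must collect this
information. If the node has height $k$ and the rule has $D\ll\theta^{-2k}$
rounds, Proposition~\ref{prop:round} forces a cost of order $1/D$ in its
subtree. There are $n/b^k$ such subtrees, and optimizing $k$ gives the bound.
Appendix~\ref{app:lower} proves both statements.

\section{Depth at and above the Threshold}\label{sec:depth}

This section gives the matching upper bounds. Section~\ref{sec:gauss} treats the
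Gaussian model and Section~\ref{sec:binary} the binary model.
Section~\ref{sec:peak} describes the exponent as a function of $\theta$.

\subsection{The Gaussian Model}\label{sec:gauss}

\begin{theorem}[Gaussian depth]\label{thm:gauss}
For all $h\ge1$ and $n^{-2x}\le\eps\le1/2$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $b\theta^2=1$, then $D_\eps\asymp\sqrt{n/\eps}\;h^{-3/2}$.
\item If $b\theta^2>1$ and $b\theta^4\ne1$, then $D_\eps\asymp(n/\eps)^{\aG}$.
\end{enumerate}
Fixed schedules attain both orders.
\end{theorem}

In the excluded case $b\theta^4=1$, the exponent $\aG=1/3$ is already known
\citep[Section~4.2]{wll2026}. In all other cases one stage is the most
expensive, and the rounds given to the other stages can decrease geometrically
with their distance from it (Appendix~\ref{app:gauss}).

\subsection{The Binary Model}\label{sec:binary}

In the binary model, the correlation along a path depends on the generated
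values through the fields acting on the path. A \emph{field} is half the
log-likelihood ratio that some evidence gives for a node. Let $Y_1,Y_2,\dots$ be
the Markov chain of uniform signs with $\E Y_kY_{k+1}=\theta$. For
$g\in\mathbb R^\ell$ define
\begin{equation}\label{eq:W}
 \Xi(g)=\E\exp\Bigl(\sum_{k\le\ell}g_kY_k\Bigr),\qquad
 W(g)=\theta^\ell\,\Xi(g)^{-2}.
\end{equation}
Up to constant factors, the \emph{weight} $W(g)$ is the correlation across a
path with side fields $g$ (Lemma~\ref{lem:weights}). Let $\nu$ be the law of the
field that the leaves of $b-1$ child subtrees exert on a node of value $+1$, in
the limit of large height. With $\xi_k\sim\nu$ independent of each other and of
$Y$, put
\[
 W_\ell=W(Y_1\xi_1,\dots,Y_\ell\xi_\ell),\qquad
 \Lambda(p)=\lim_{\ell\to\infty}(\E W_\ell^p)^{1/\ell}.
\]
Appendix~\ref{app:weights} shows that the limits exist and that exactly one
$p_\ast>0$ solves $b\Lambda(p_\ast)=b^{p_\ast/4}$. Define
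\begin{equation}\label{eq:aB}
 \alpha_\ast=\frac{p_\ast}{4-p_\ast},\qquad \aB=\max\{\asp,\alpha_\ast\}.
\end{equation}

\begin{theorem}[Binary depth]\label{thm:binary}
Let $b\ge2$ and $b\theta^2>1$.
\begin{enumerate}[label=(\roman*)]
\item We have $\aB\le\aG<1/2$. If $\theta\le0.95$, then $\aB=2x/(1+2x)$.
\item For every $\gamma>\aB$ there is $C_\gamma$ such that
$D_\eps\le C_\gamma(n/\eps)^\gamma$ for all $h\ge1$ and $0<\eps\le1/2$.
\item If $\theta\le0.95$ or $b\ge10$, then $D_\eps=n^{\aB+o(1)}$ as $h\to\infty$,
for every fixed $\eps\in(0,1/2]$.
\end{enumerate}
\end{theorem}

The exponent $\asp$ is the price of building the implicit plan from sparse
leaves, and $\alpha_\ast$ is the price of filling in the dense leaves afterwards.
By part~(i), the first dominates unless the correlation is very strong.

For the upper bound, the rule computes at the start of each stage the weight of
every pending leaf toward each of its ancestors. Every node then protects its
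$D$ heaviest leaves, so that no two leaves of one batch meet at a node that
protects either of them. This takes only $(h+1)D$ rounds, and the cost of the
unprotected leaves is governed by a moment of order $p<4/3$ of the weights. The
computed weights remain valid throughout the stage because saturated fields
hardly move (Appendix~\ref{app:upper}).

The lower exponent $\alpha_\ast$ has to exclude another use of adaptivity. A
rule could withhold evidence so that the heavy leaves are still light when they
are generated. A convexity inequality for likelihood ratios shows that this
does not change the exponent when $b\ge10$ (Appendix~\ref{app:dense}).

\subsection{The Peak and the Role of Adaptivity}\label{sec:peak}

Fix $\eps\in(0,1/2]$ and let $a(\theta)=\limsup_{h\to\infty}\log D_\eps/\log n$.

\begin{corollary}[Shape of the exponent]\label{cor:peak}
In both models and for every $b\ge2$, $a(b^{-1/2})=1/2$ and $a(\theta)<1/2$ at
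all other $\theta\in(0,1)$. If $b\theta^4\le1$, both models have
\[
 a(\theta)=\min\Bigl\{\frac1{4x},\ \frac{2x}{1+2x}\Bigr\}.
\]
As $\theta\to1$, the Gaussian exponent tends to $1/4$, and the binary exponent
satisfies
\[
 a(\theta)\sim\frac{\log b}{4(b-1)\log(1/(1-\theta))}.
\]
\end{corollary}

\begin{proposition}[Fixed schedules are suboptimal]\label{prop:fixed}
For every $b$ there is $\theta_b<1$ such that, in the binary model with
$\theta>\theta_b$, every fixed schedule with divergence at most $1/2$ uses at
least $c\,n^{\gamma}$ rounds, for some $\gamma=\gamma(b,\theta)>\aB$.
\end{proposition}

The two models thus share their exponent on both sides of the peak and separate
at strong correlation. There a binary decoder gains a power of $n$ by reading
the values it has generated. Appendix~\ref{app:shape} proves both statements.

\section{Conclusion}\label{sec:conclusion}

We asked what an implicit plan costs. Building it takes at least of order
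$n^{2x/(1+2x)}$ rounds, whatever deterministic order is used. This is the
exponent of the depth above the threshold for $b\theta^4\le1$ in the Gaussian
model and for $\theta\le0.95$ in the binary model. At stronger correlations the
dense leaves eventually cost more.

For $b\le9$ and $\theta>0.95$ we have not shown that $\aB$ is the binary
exponent. Our bounds there agree only asymptotically as $\theta\to1$. We also
leave open the subpolynomial factors in the binary model and at the Gaussian
point $b\theta^4=1$, and the depth of randomized rules.

\appendix

\section{The Lower Bound in Both Models}\label{app:lower}

This appendix proves Proposition~\ref{prop:round} and Theorem~\ref{thm:lower}.
Appendix~\ref{app:tools} collects facts that hold in both models, and
Appendix~\ref{app:lower-proof} applies them.

\subsection{Tools}\label{app:tools}

Fix a state $(R,x_R)$. The conditional law is Markov on the tree. For two
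adjacent nodes outside $R$, the conditional mean of either is affine in the
other, and their squared correlation is at most $\theta^2$
\citep[Appendices~B.1 and~C.1]{wll2026}. Every node outside $R$ has conditional
variance in $[c,1]$, since its variance given all its neighbors is at least $c$.

\begin{lemma}\label{lem:delta}
Let $A,B\subseteq\cL\setminus R$ be disjoint and $u\notin R\cup A\cup B$. All
quantities are conditional on $x_R$.
\begin{enumerate}[label=(\roman*)]
\item $I(Z_u;X_A)\asymp\delta(u;A)$.
\item If $X_A$ and $X_B$ are independent given $Z_u$, then
\[
 \delta(u;A\cup B)\le\delta(u;A)+C\delta(u;B),\qquad
 I(X_A;X_B)\ge c\,\delta(u;A)\,\delta(u;B).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the binary model $\delta$ is the $\chi^2$ information, which is at least
$I$, and Pinsker's inequality gives $I\ge\delta\Var(Z_u)/2$. In the Gaussian
model $I=-\frac12\log(1-\delta)$ and $1-\delta\ge c$.

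(ii) By (i), applied with $R\cup A$ and with $R$, and by conditional
independence,
\[
 \delta(u;A\cup B)-\delta(u;A)\le C\,I(Z_u;X_B\mid X_A)\le C\,I(Z_u;X_B)
 \le C'\delta(u;B).
\]
Put $f_A=(\E[Z_u\mid X_A]-\E Z_u)/\sqrt{\Var Z_u}$, so that
$\E f_A^2=\delta(u;A)$. In the Gaussian model $f_A$ and $f_B$ have squared
correlation $\delta(u;A)\delta(u;B)$, which gives the second claim. In the
binary model the joint law of $(X_A,X_B)$ has the bounded density $1+f_Af_B$
with respect to the product law. The claim follows from
$y\log y-y+1\ge(y-1)^2/(2\max\{1,y\})$.
\end{proof}

In particular $I(X_i;X_j\mid x_R)\asymp\Cov(X_i,X_j\mid x_R)^2$ for distinct
$i,j\notin R$. Order a batch $S$ and let $S_{<j}$ be the leaves before $j$. Two
applications of the chain rule give
\begin{equation}\label{eq:pairs}
 \TC(X_S\mid x_R)=\sum_{j<i}I(X_i;X_j\mid X_{S_{<j}},x_R)
 \le C\sum_{j<i}\E\bigl[\Cov(X_i,X_j\mid X_{R\cup S_{<j}})^2\bigm|x_R\bigr].
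\end{equation}

We also need the linear estimator. For $v$ of height $k\ge s$, the statistic
$b^{s-k}\theta^{-k}\sum_{i\in P_s\cap L(v)}X_i$ has conditional mean $Z_v$ given
$Z_v$. Adding the variances of its increments from level to level, its
conditional variance is
\begin{equation}\label{eq:linear}
 \Sigma_{s,k}=\eta\sum_{j=1}^{k-s}T^{-j}+T^{s-k}(\theta^{-2s}-1)
 \le\eta\sum_{j=1}^{k-s}T^{-j}+b^sT^{-k}.
\end{equation}
If $Z_v$ has variance $V$, the statistic explains a fraction at least
$V/(V+\Sigma_{s,k})$ of it.

\subsection{Proofs}\label{app:lower-proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Assume $S\ne\emptyset$ and write $S_u=S\cap L(u)$. Let $u$ be an internal node
with $S_u\ne\emptyset$. Among its children $z$ with $S_z\ne\emptyset$, let
$z_\ast$ maximize $\delta(u;S_z)$. For every other child,
Lemma~\ref{lem:delta}(ii) gives
\[
 \delta(u;S_z)^2\le\delta(u;S_z)\,\delta(u;S_{z_\ast})\le C\,\TC(X_S\mid x_R).
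\]
By the Markov property and the affine regression, $\delta(u;S_{z_\ast})$ is
$\delta(z_\ast;S_{z_\ast})$ times the squared correlation of the edge
$uz_\ast$. Adding the other children one at a time with
Lemma~\ref{lem:delta}(ii), we obtain
\[
 \delta(u;S_u)\le\theta^2\delta(z_\ast;S_{z_\ast})+C\sqrt{\TC(X_S\mid x_R)} .
\]
Iterate from $v$ down to a leaf, where $\delta=1$, and sum the geometric series.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a rule with $D$ rounds and divergence at most $\eps$, and let
$1\le k\le h$. By~\eqref{eq:cost} and superadditivity, there is a node $v$ of
height $k$ such that the sets $B_t=S_t\cap L(v)$ satisfy
$\E\sum_t\TC(X_{B_t}\mid X_{R_t})\le\eps b^k/n$.

Let $O=\cL\setminus L(v)$. Since $\Var(Z_v\mid X_O)\ge\eta$,
Lemma~\ref{lem:delta}(i) and~\eqref{eq:linear} with $s=0$ give
$I(Z_v;X_{L(v)}\mid X_O)\ge c\iota$, where $\iota=1$ if $T>1$ and $\iota=1/h$ if
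$T=1$. Reveal $X_O$ first and then $X_{B_1},X_{B_2},\dots$. Each set $B_t$ is
determined by what precedes it, so the chain rule gives
\[
 I(Z_v;X_{L(v)}\mid X_O)=\E\sum_tI(Z_v;X_{B_t}\mid X_O,x_{R_t})
 \le\E\sum_tI(Z_v;X_{B_t}\mid x_{R_t}).
\]
The inequality holds because $X_O$ and $X_{B_t}$ are independent given $Z_v$ and
the state. By Lemma~\ref{lem:delta}(i), Proposition~\ref{prop:round} and the
Cauchy--Schwarz inequality, $c\iota\le D\theta^{2k}+\sqrt{D\eps b^k/n}$. Hence
\[
 D\ge c\min\bigl\{\iota\,b^{2xk},\ \iota^2b^{-k}n/\eps\bigr\}.
\]
Take $k=\lceil\log_b(n/\eps)/(1+2x)\rceil$ if $T>1$, and
$k=\lceil\frac12\log_b(n/(\eps h))\rceil$ if $T=1$. Both lie in $[1,h]$ for the
stated range of $\eps$.
\end{proof}

\section{Gaussian Tree}\label{app:gauss}

This appendix proves Theorem~\ref{thm:gauss}. For $x>1/4$ the lower bounds are
those of Theorem~\ref{thm:lower}. For $x<1/4$ we use
$D_\eps\ge c\min\{n,(n/\eps)^{1/(4(1-x))}\}$, proved for $b\theta^2>1$ by
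\citet[Section~4.2]{wll2026}. In our range of $\eps$ the second term is the
smaller one.

\begin{proof}[Proof of the upper bounds]
Suppose that the generated leaves below a node $z\notin R$ give it likelihood
precision $y$. Its regression on its parent then has slope $\theta/(1+\eta y)$.
If $R\supseteq P_s$ and $z$ has height $k\ge s$, then $y\ge y_k$, where
$y_s=\theta^{2s}$ and $y_{k+1}=Ty_k/(1+\eta y_k)$. Induction on $t$ gives
$\prod_{k=s}^{t-1}(1+\eta y_k)=1+\eta y_s\sum_{j=0}^{t-s-1}T^j$. The covariance
of two leaves is the variance of their nearest common ancestor times the slopes
on both half-paths. If $i,j\notin R$ meet at height $t>s$, we therefore have
\[
 \Cov(X_i,X_j\mid X_R)^2\le\pi_s(t)
 :=\theta^{4t}\Bigl(1+\eta\theta^{2s}\sum_{j=0}^{t-s-1}T^j\Bigr)^{-4}.
\]

In stage $s$, let each round take one leaf of $N_s$ from each subtree of height
$\min\{h,s+d\}$. The stage has at most $b^{d+1}$ rounds. By~\eqref{eq:pairs} it
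costs at most $Cnb^{-s}\sum_{t>s+d}b^{t-s-d}\pi_s(t)$, which is at most
\begin{align}
 &Cn\,b^{(4x-1)s-4(1-x)d}&&\text{if }x<1/2,\label{eq:F1}\\
 &Cn\,b^{-(1+4x)s-4xd}&&\text{if }x>1/4,\label{eq:F2}\\
 &Cn\,b^{s-2d}d^{-4}&&\text{if }x=1/2.\label{eq:F3}
\end{align}
These use $\pi_s(t)\le Cb^{4s-4(1-x)t}$, $\pi_s(t)\le b^{-4xt}$ and
$\pi_s(t)\le Cb^{4s-2t}d^{-4}$, respectively.

Let $b^{d_0}$ be the order claimed in the theorem. Let $b^{s_0}$ be $1$ if
$x<1/4$, $(n/\eps)^{(1-2x)/(1+2x)}$ if $1/4<x<1/2$, and $h$ if $x=1/2$. With
$\vartheta=|4x-1|$ and an integer $m\ge1$, use in stage $s$
\[
 d_s=m+\bigl\lceil(d_0-\vartheta|s-s_0|/8)_+\bigr\rceil .
\]
If $x<1/4$, apply~\eqref{eq:F1} to all stages. Otherwise apply~\eqref{eq:F2} for
$s\ge s_0$, and~\eqref{eq:F1} or~\eqref{eq:F3} for $s<s_0$. Where
\eqref{eq:F3} is applied we have $d_s\ge ch$, so we replace $d^{-4}$ by
$h^{-4}$. Each bound used equals $C\eps$ at $(s,d)=(s_0,d_0)$. It decays at
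least like $b^{-\vartheta|s-s_0|}$ in $s$, and the coefficient of $d$ in its
exponent lies in $[-4,-1]$. Stage $s$ thus costs at most
$C\eps b^{-m-\vartheta|s-s_0|/2}$. For a large constant $m$ the total is at most
$\eps$, and the number of rounds is at most $C(h+b^{d_0})\le C'b^{d_0}$.
\end{proof}

The bound~\eqref{eq:F2} uses only $\Cov^2\le\theta^{4t}$ and also holds in the
binary model. With $s_0=0$ and $b^{d_0}=\sqrt{n/\eps}$, it gives
$D_\eps\le C\sqrt{n/\eps}$ at the binary threshold.

\section{Path Weights in the Binary Tree}\label{app:weights}

This appendix proves Theorem~\ref{thm:binary}(i). Appendix~\ref{app:basic}
relates weights to covariances, Appendix~\ref{app:moments} bounds two of their
moments, and Appendix~\ref{app:compare} compares the exponents. In
Appendices~\ref{app:weights}--\ref{app:dense} the model is binary and $T>1$.

\subsection{Weights and Covariances}\label{app:basic}

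Let a leaf $i=u_0$ have ancestors $u_1,u_2,\dots$, and put
$E_k=L(u_k)\setminus L(u_{k-1})$. The \emph{side field} $g_k(R)$ is the field
that $X_{R\cap E_k}$ exerts on $u_k$. It is a sum of $b-1$ \emph{messages}, one
from each side subtree and each in $[-J,J]$. Put
\[
 w_{i,t}(R)=W(g_1(R),\dots,g_t(R)).
\]

\begin{lemma}[Weights]\label{lem:weights}
\begin{enumerate}[label=(\roman*)]
\item $W$ is even, $W(g)\le W(0)=\theta^\ell$, and
$|\log W(g)-\log W(g')|\le2\|g-g'\|_1$.
\item A concatenation satisfies $W(g,g')\asymp W(g)W(g')$.
\item If $i,j\notin R$ meet at height $t$, then
$\Cov(X_i,X_j\mid x_R)\asymp w_{i,t}(R)\,w_{j,t}(R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Xi$ is even, it is at least $1$ by Jensen's inequality, and
$|\partial_k\log\Xi|\le1$. Joining two independent chains by an edge multiplies
their law by $1\pm\theta$. This proves (i) and (ii).

For (iii), let $m_k=\E[Z_{u_k}\mid x_{R\cap L(u_k)}]$, so that $m_0=0$. Bayes'
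rule gives
\begin{equation}\label{eq:filter}
 \frac{\Xi(g_1,\dots,g_k)}{\Xi(g_1,\dots,g_{k-1})}
 =\cosh g_k+\theta m_{k-1}\sinh g_k
 =\Bigl(\frac{1-\theta^2m_{k-1}^2}{1-m_k^2}\Bigr)^{1/2}.
\end{equation}
Given $x_R$, the regression of $Z_{u_k}$ on $Z_{u_{k+1}}$ has slope
$\theta(1-m_k^2)/(1-\theta^2m_k^2)$. By~\eqref{eq:filter}, the product of the
slopes over $0\le k<t$ is $w_{i,t}(R)/(1-m_t^2)\asymp w_{i,t}(R)$. The
covariance is $\Var(Z_{u_t}\mid x_R)$ times this product and its analogue for
$j$.
\end{proof}

For fixed $R$, the variable $Z_{u_k}g_k(R)$ depends only on the flips in the
side subtrees of $u_k$, including their top edges. Since $W$ is even, the weight
of a segment of the path depends only on the flips inside the segment and in its
side subtrees. Segments for which these sets of edges are disjoint have
independent weights.

\begin{theorem}[{\citealp[Theorem~4]{yp2022}}]\label{thm:yp}
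Observe the descendants at distance $\ell$ from a node of value $+1$ through
independent binary symmetric channels with correlation $c_0\in(0,1]$. As
$\ell\to\infty$, the law of the field at the node converges weakly to a limit
that does not depend on $c_0$.
\end{theorem}

In particular $\nu$ exists. By Lemma~\ref{lem:weights}(ii) and independence,
$\E W_{\ell+\ell'}^p\asymp\E W_\ell^p\,\E W_{\ell'}^p$. Fekete's lemma shows
that $\Lambda(p)$ exists and that $\E W_\ell^p\asymp\Lambda(p)^\ell$. Put
$\lambda(p)=\Lambda(p)/\theta^p$. Since $0\le\log\Xi\le(b-1)J\ell$, the function
$\lambda$ is continuous, nonincreasing and log-convex, with $\lambda(0)=1$.
Hence $p_\ast$ is well defined, and $b\Lambda(p)\le b^{p/4}$ exactly when
$p\ge p_\ast$.

\subsection{Two Moments}\label{app:moments}

Put $\sigma=(T-1)/(b-1)$, so that $1-\sigma=b\eta/(b-1)$, and put
$y_b=(T-1)/(1-\sigma)$. By~\eqref{eq:linear}, the linear estimator of a node
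from one child subtree has conditional variance at most
$(\eta+\eta/(T-1))/\theta^2=(1-\sigma)/\sigma$. The average of $b-1$ of them has
conditional variance at most $1/y_b$. If $\xi\sim\nu$ and $\xi'$ is one of its
$b-1$ independent messages, it follows that
\begin{equation}\label{eq:capacity}
 \E\tanh^2\xi'\ge\sigma,\qquad \E\tanh^2\xi\ge y_b/(1+y_b).
\end{equation}

\begin{lemma}[Moments]\label{lem:moments}
\begin{enumerate}[label=(\roman*)]
\item $\lambda(p)\le(1-\sigma)^{p(b-1)}$ for $0\le p\le1/2$.
\item $\lambda(1)\le1/T$. If $b\le7$ and $T\ge\sqrt b$, then
$\lambda(1)\le1/(1.04\,T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The measure $G(dg)=e^{-g}\nu(dg)$ is even, because $\nu$ is the law of a
field in a symmetric experiment. The vector $(Y_k\xi_k)_{k\le\ell}$ thus has law
$\Xi\cdot G^{\otimes\ell}$, and
\begin{equation}\label{eq:half}
 \E\,\Xi^{-1}=(\E e^{-\xi'})^{(b-1)\ell}=(\E\sech\xi')^{(b-1)\ell}.
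\end{equation}
By~\eqref{eq:capacity}, $\E\sech\xi'\le\sqrt{1-\sigma}$. This is the case
$p=1/2$, and log-convexity gives the others.

(ii) Call a noisy copy of a sign with correlation $\tau$ a \emph{signal of
precision} $y=\tau^2/(1-\tau^2)$. For a sign with mean $m$, it leaves the
expected posterior variance
\[
 \phi_y(m)=\frac{1-m^2}{1+y(1-m^2)}=\frac{(1-m^2)(1-\tau^2)}{1-m^2\tau^2},
\]
which is concave and decreasing in $\tau^2$. For a uniform sign, three
independent signals leave
$\frac V4\sum(1\pm\tau_1\tau_2\pm\tau_1\tau_3\pm\tau_2\tau_3)^{-1}$, where
$V=\prod_j(1-\tau_j^2)$ and the sum has the four terms with an even number of
minus signs. Let $e_2,e_3$ be the elementary symmetric functions of the
$\tau_j^2$, and put $\Pi=1-e_2+2e_3$. Over a common denominator the variance is
$V\Pi/(\Pi^2+4e_3V)$. Since $\Pi=V(1+y_1+y_2+y_3)$ and $e_3=Vy_1y_2y_3$, its
reciprocal is
\[
 \Phi(y_1,y_2,y_3)=1+y_1+y_2+y_3+\frac{4y_1y_2y_3}{1+y_1+y_2+y_3}.
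\]

Consider step $k$ of~\eqref{eq:filter} with the limiting fields, and put
$\mu=\theta m_{k-1}$. The past acts as a signal of precision
$y_0=\mu^2/(1-\mu^2)\in[0,\theta^2/\eta]$. The new field is a signal with the
random, observed correlation $|\tanh\xi_k|$. For $y>0$, the quantity
$\E[\phi_y(m_k)\mid\mu]$ is the variance left by these two signals and a third
of precision $y$. Take the new field last, and apply Jensen's inequality
and~\eqref{eq:capacity}. This gives $\E[\phi_y(m_k)\mid\mu]\le1/\Phi(y_0,y_b,y)$.

Let $y<\theta^2/\eta$, $z=y/(\theta^2-\eta y)$ and
$\psi(\mu)=1/(1+z(1-\mu^2))$. Then
$(1-m^2)\psi(\theta m)=\phi_y(m)/(1+z\eta)$, so
\[
 \E\Bigl[\frac{1-m_k^2}{1-\mu^2}\,\psi(\theta m_k)\Bigm|\mu\Bigr]
 \le\frac{\psi(\mu)}{\Gamma(y_0)},\qquad
 \Gamma(y_0)=\frac{(1+z\eta)\,\Phi(y_0,y_b,y)}{1+y_0+z}.
\]
The numerator of $\Gamma$ is concave in $y_0$ and the denominator is affine.
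Hence $\Gamma$ is at least the smaller of its values at the endpoints $0$ and
$\theta^2/\eta$, which are
\[
 \Gamma_0=1+\frac{y_b}{1+y},\qquad
 \Gamma_1=U+\frac{4\theta^2\eta\,y_by}U,\qquad U=1+\eta(y_b+y).
\]
As $\psi\asymp1$, iterating over $k$ gives
$1/\lambda(1)\ge\min\{\Gamma_0,\Gamma_1\}$.

Take $y=\varrho\sigma/(1-\sigma)$ with $0<\varrho\le1$. Then
$\eta y=\varrho(T-1)/b<\theta^2$, and
\[
 \Gamma_0=1+\frac{T-1}{1-(1-\varrho)\sigma},\qquad
 U=T-\frac{(1-\varrho)(T-1)}b .
\]
The choice $\varrho=1$ gives $\Gamma_0=T\le\Gamma_1$. For the second claim take
$\varrho=2/3$ and put $r=\sqrt b$. From $T\ge r$ we get $\sigma\ge1/(r+1)$, and
with $U\le T$ this gives
\[
 \frac{\Gamma_0}T\ge1+\frac{r-1}{3r(r+1)},\qquad
 \frac{\Gamma_1}T\ge1+\frac{r-1}{3r^3}\Bigl(\frac{8(b-1)}{r^3}-1\Bigr).
\]
Over $2\le b\le7$, the minima of the right sides are $1.0404\ldots$ (at $b=2$)
and $1.047\ldots$ (at $b=7$).
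\end{proof}

\subsection{Comparing the Exponents}\label{app:compare}

\begin{proof}[Proof of Theorem~\ref{thm:binary}(i)]
Put $\psp=8x/(1+4x)$, so that $\asp=\psp/(4-\psp)$. The inequality
$\alpha_\ast\le\asp$ is equivalent to
\begin{equation}\label{eq:goal}
 T\lambda(\psp)\le1 .
\end{equation}
We prove it for $\theta\le0.95$ in three ranges of $x$.

\emph{The range $x\ge1/4$.} Here $\psp\ge1$, and Lemma~\ref{lem:moments}(ii)
gives~\eqref{eq:goal}.

\emph{The range $1/12\le x\le1/4$.} Here $1/2\le\psp\le1$ and $T\ge r=\sqrt b$.
Put $\omega=T(1-\sigma)^{(b-1)/2}$. Log-convexity and
Lemma~\ref{lem:moments}(i) give
\begin{equation}\label{eq:holder}
 (T\lambda(\psp))^{1+4x}\le(T\lambda(1))^{12x-1}\,\omega^{2-8x}.
\end{equation}
As a function of $T$, $\omega$ decreases for $T\ge2b/(b+1)$, hence for $T\ge r$.
Evaluating at $T=r$ and using $\log(1+1/r)\ge2/(2r+1)$ gives
$\log\omega\le\log r-(r^2-1)/(2r+1)$. The right side decreases for $r\ge2$ and
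is negative at $r=\sqrt8$, which settles $b\ge8$. For $b\le7$, direct evaluation
gives the following values.
\[
\begin{array}{l|cccc}
 x&1/4&1/5&1/6&1/7\\\hline
 \text{upper bound on }\max_{b\le7}\omega&1.1&1.055&1.02&1\\
 (2-8x)/(12x-1)&0&2/7&2/3&6/5
\end{array}
\]
Since $\omega$ increases with $x$, we have $\omega\le1$ for $x\le1/7$. The last
row decreases with $x$, so on $[1/7,1/4]$
\[
 \omega^{(2-8x)/(12x-1)}\le\max\{1.1^{2/7},\,1.055^{2/3},\,1.02^{6/5}\}<1.04 .
\]
In both cases \eqref{eq:holder} and Lemma~\ref{lem:moments}(ii)
give~\eqref{eq:goal}.

\emph{The range $x\le1/12$.} Put $u=\log(1/\theta)>0.05$. We have $\psp\le1/2$
and $(1+4x)(1-2x)\le10/9$. By Lemma~\ref{lem:moments}(i), it suffices that
\[
 H:=8u(b-1)\log\frac1{1-\sigma}\ \ge\ \tfrac{10}9\log^2b .
\]
We use $1-\sigma\le2bu/(b-1)$, and $y-1\ge\frac32\log^2y$ for $y\ge1$, which
holds because $\min_{z>0}(e^z-1)/z^2=1.54\ldots$.
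\begin{itemize}
\item If $b=2$, then $u\le0.058$ and
$H\ge0.4\log(1/0.232)>0.58>\frac{10}9\log^22$.
\item If $b\ge3$ and $u\le0.2$, then $H\ge8u(b-1)\log(1/(3u))\ge\frac34(b-1)$, by
concavity in $u$ and evaluation at $0.05$ and $0.2$. Thus $H\ge\frac98\log^2b$.
\item If $u\ge0.2$, then $H\ge1.6(T-1)\ge2.4\log^2T\ge\frac53\log^2b$, since
$T\ge b^{5/6}$.
\end{itemize}

It remains to show $\aB\le\aG$ for all $\theta$. For $x\ge1/4$ this is the first
range. For $x<1/4$ put $p=4/(5-4x)<1$. Then
$\Lambda(p)\le\Lambda(1)^p\le(b\theta)^{-p}=b^{p/4-1}$, so
$\alpha_\ast\le p/(4-p)=1/(4(1-x))$.
\end{proof}

\section{The Adaptive Schedule}\label{app:upper}

This appendix proves Theorem~\ref{thm:binary}(ii). Appendix~\ref{app:stable}
shows that the weights computed at the start of a stage remain valid, and
Appendix~\ref{app:ranked} builds the schedule. Put $\kappa=1/(1-2x)$. Here and
in Appendix~\ref{app:dense}, $\zeta>0$ is a small parameter. The constants
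$c,C$ may depend on it, but the constants in $O(\cdot)$ do not.

\subsection{Stability of Saturated Fields}\label{app:stable}

For a variable $\Delta\in[0,2bJ]$ and $B>0$, convexity gives
\begin{equation}\label{eq:mgf}
 \E e^{B\Delta}\le1+C_B\,\E\Delta .
\end{equation}

\begin{lemma}[Stability]\label{lem:stable}
Given $p,\zeta,A>0$, there is an integer $K_0$ such that the following hold for
all $1\le s\le h$ and every leaf, with $K=\lceil\kappa s\rceil+K_0$.
\begin{enumerate}[label=(\roman*)]
\item For $K\le k\le k'\le h$,
$\E\,W(g_{k+1}(P_s),\dots,g_{k'}(P_s))^p\le Ce^{2p\zeta h}\Lambda(p)^{k'-k}$.
\item If the set $R\supseteq P_s$ is a function of $X_{P_s}$, then
$\Pr\bigl(\sum_{k>K}|g_k(R)-g_k(P_s)|>\zeta h\bigr)\le n^{-A}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau_k(R)=\tanh g_k(R)=\E[Z_{u_k}\mid X_{R\cap E_k}]$. Since
$T^{\kappa s}=b^s$, \eqref{eq:linear} shows that the posterior mean $m$ of a node
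of height $\lceil\kappa s\rceil$, given its leaves in $P_s$, has
$\E m^2\ge c_0$ for some $c_0=c_0(b,\theta)>0$. A random sign with mean $m$ is a
noisy copy of the node with correlation $\E m^2$. Further noise makes the
correlation exactly $c_0$. These copies are a degradation of $X_{P_s}$, so
Theorem~\ref{thm:yp} gives
\begin{equation}\label{eq:converge}
 \E(\tau_k(\cL)-\tau_k(P_s))^2=\E\tau_k(\cL)^2-\E\tau_k(P_s)^2\longrightarrow0
 \quad\text{as }k-\kappa s\to\infty,
\end{equation}
uniformly in $s$. The fields are bounded, so $g_k$ is a Lipschitz function of
$\tau_k$.

(i) By~\eqref{eq:converge} and the definition of $\nu$, we can couple
$Z_{u_k}g_k(P_s)$ with $\xi_k\sim\nu$ so that their distance $\Delta_k$ has
arbitrarily small mean for all $k>K$, once $K_0$ is large. We take the couplings
independent of each other and of the path. Given $B$, \eqref{eq:mgf} yields
$\Pr(\sum_{k>K}\Delta_k>\zeta h)\le2^he^{-B\zeta h}$ for large $K_0$. Choose $B$
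so that this is at most $\Lambda(p)^h$. Outside this event
Lemma~\ref{lem:weights}(i) bounds the weight by $e^{2\zeta h}W_{k'-k}$, and on
it the weight is at most $1$.

(ii) Condition on $X_{P_s}$ and on the values of $u_1,\dots,u_h$. Then $R$ is
fixed, and the variables $\Delta_k=|g_k(R)-g_k(P_s)|$ are independent. The law
of $X_{E_k}$ has a bounded density with respect to its law given
$X_{P_s\cap E_k}$ alone, because both values of $Z_{u_k}$ have probability at
least $c$ under the latter. For a fixed set $R$ we also have
$\tau_k(R)=\E[\tau_k(\cL)\mid X_{R\cap E_k}]$. By Jensen's inequality, the
conditional mean of $\Delta_k$ is thus at most $CV_k$, where
\[
 V_k=\E\bigl[\,|\tau_k(\cL)-\tau_k(P_s)|\bigm|X_{P_s\cap E_k}\bigr].
\]
Each $V_k$ is an even function of $X_{P_s\cap E_k}$ and hence a function of the
flips in the side subtrees of $u_k$. The $V_k$ are therefore independent. By
\eqref{eq:mgf} and~\eqref{eq:converge},
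$\E\exp(B\sum_{k>K}\Delta_k)\le\prod_{k>K}(1+C_B'\E V_k)\le2^h$ for large $K_0$.
Choose $B$ with $2e^{-B\zeta}\le b^{-A}$ and apply Markov's inequality.
\end{proof}

\subsection{Ranking the Leaves}\label{app:ranked}

Let $p=\max\{\psp,p_\ast\}$, so that $\aB=p/(4-p)$ and $p<4/3$. Fix a stage $s$
and take $K$ from Lemma~\ref{lem:stable}. For $i\in N_s$, the \emph{score}
$\bar w_{i,t}$ is the weight $w_{i,t}(P_s)$ with the fields at heights at most
$K$ replaced by zero. For a node $v$ of height $t$ put
$M_v=\sum_{i\in N_s\cap L(v)}\bar w_{i,t}^{\,p}$.

\begin{lemma}[Ranked batches]\label{lem:color}
For every integer $D\ge1$ and every value of $X_{P_s}$, the set $N_s$ can be
split into at most $(h+1)D$ batches such that
\[
 \sum_{\{i,j\}\text{ in one batch}}\bar w_{i,t(i,j)}^2\,\bar w_{j,t(i,j)}^2
 \le D^{1-4/p}\sum_vM_v^{4/p},
\]
where $t(i,j)$ is the height at which $i$ and $j$ meet.
\end{lemma}

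\begin{proof}
A node $v$ of height $t\ge0$ protects the $D$ leaves of $N_s\cap L(v)$ with the
largest scores $\bar w_{i,t}$, or all of them if there are fewer. Its other
leaves have $\bar w_{i,t}^{\,p}\le M_v/D$, so their squared scores sum to at
most $D^{1-2/p}M_v^{2/p}$.

Assign each leaf to the highest node that protects it. Each node receives at
most $D$ leaves and gives them distinct labels from $\{1,\dots,D\}$. A batch
consists of the leaves with a given label whose nodes have a given height. Two
leaves of one batch are assigned to different nodes of equal height. They meet
above that height, at a node that protects neither. If the nodes choose their
labels uniformly and independently, two leaves share a batch with probability at
most $1/D$. The expected sum is then at most
$D^{-1}\sum_v(D^{1-2/p}M_v^{2/p})^2$, and some labeling does at least as well.
\end{proof}

\begin{lemma}[Moments of the scores]\label{lem:cascade}
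If $v$ has height $t$, then $\E M_v^{4/p}\le Ce^{O(\zeta h)}b^t$.
\end{lemma}

\begin{proof}
Put $q_k=\theta^p$ for $k\le K$ and $q_k=\Lambda(p)$ for $k>K$. We first show
that
\begin{equation}\label{eq:growth}
 b^{(\ell-s)_+}\,q_1\cdots q_\ell\le Cb^{p\ell/4}\qquad\text{for all }\ell\ge0.
\end{equation}
For $\ell\le\kappa s$ we have $(\ell-s)_+\le2x\ell$, and $2x-px\le p/4$ because
$p\ge\psp$. The heights between $\kappa s$ and $K$ cost a constant factor. Each
further height multiplies the left side by $b\Lambda(p)\le b^{p/4}$.

Let $r=\lceil4/p\rceil$ and expand $M_v^r$ as a sum over tuples
$(i_1,\dots,i_r)$. Let $\mathcal U$ be the set of ancestors of these leaves at
heights $1,\dots,t$. Remove the at most $r-1$ nodes at which paths merge. The
rest of $\mathcal U$ consists of at most $2r$ vertical segments whose side
subtrees contain none of the $i_a$. The scores of these segments are independent
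and at most $1$. Factor each $\bar w_{i_a,t}$ by Lemma~\ref{lem:weights}(ii),
keep one factor for each segment, and apply Lemma~\ref{lem:stable}(i). This
gives
\[
 \E\prod_{a\le r}\bar w_{i_a,t}^{\,p}
 \le Ce^{4rp\zeta h}\prod_{u\in\mathcal U}q_{\mathrm{height}(u)} .
\]
Given $i_1,\dots,i_{a-1}$, the leaf $i_a$ adds to $\mathcal U$ one node at each
of the heights $1,\dots,\ell$, for some $0\le\ell\le t$. For each $\ell$ there
are at most $Cb^{(\ell-s)_+}$ such leaves in $N_s$. Summing over
$i_r,\dots,i_1$ in turn and using~\eqref{eq:growth}, we get
$\E M_v^r\le Ce^{4rp\zeta h}(hb^{pt/4})^r$. Jensen's inequality and
$h\le Ce^{\zeta h}$ give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}(ii)]
Since $D_\eps\le n$, we may assume that $h$ is large and that
$\eps\ge n^{-1/\gamma}$. Put $A=3+1/\gamma$. In stage $s$, generate the nonempty
batches of Lemma~\ref{lem:color} one after another, with all choices made by a
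fixed convention. This is a deterministic rule with at most $1+h(h+1)D$ rounds
on every history.

Every conditioning set $R'=R\cup S_{<j}$ that occurs in~\eqref{eq:pairs} during
stage $s$ contains $P_s$ and is a function of $X_{P_s}$. By
Lemma~\ref{lem:weights}(i),(ii) and Lemma~\ref{lem:stable}(ii), each leaf $i$
satisfies $w_{i,t}(R')\le Ce^{2\zeta h}\bar w_{i,t}$ except with probability
$n^{-A}$. Covariances are at most $1$, and there are fewer than $n^2$ pairs in
all. Lemmas~\ref{lem:weights}(iii), \ref{lem:color} and~\ref{lem:cascade},
summed over the stages and the heights, give
\[
 \KL(P\|Q)\le Ce^{O(\zeta h)}\,n\,D^{1-4/p}+Cn^{2-A}.
\]
The last term is at most $\eps/2$. The first is at most $\eps/2$ for some
$D\le Ce^{O(\zeta h)}(n/\eps)^{\aB}$. For small $\zeta$ the number of rounds is
therefore at most $C_\gamma(n/\eps)^\gamma$.
\end{proof}

\section{The Lower Bound from Dense Leaves}\label{app:dense}

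This appendix proves Theorem~\ref{thm:binary}(iii). Appendix~\ref{app:withhold}
compares the weight of a leaf at the time it is generated with its final weight,
and Appendix~\ref{app:heavy} counts the heavy leaves.

Fix a rule with $D$ rounds, and let $R_i$ be the set generated before the round
of leaf $i$. Given $t\le h$ and $m>0$, call $i$ \emph{heavy} if
$w_{i,t}(R_i)\ge m$. By Lemma~\ref{lem:weights}, two heavy leaves of the same
round and the same subtree of height $t$ have conditional mutual information at
least $cm^4$. By the chain rule, all but one of the heavy leaves of a round in a
subtree contribute this much to~\eqref{eq:cost}. This is the collision count of
\citet[Appendix~B.3]{wll2026}:
\begin{equation}\label{eq:collision}
 \KL(P\|Q)\ge c\,m^4\Bigl(\sum_i\Pr(i\text{ is heavy})-Dn/b^t\Bigr).
\end{equation}

\subsection{Withheld Evidence}\label{app:withhold}

Write $w^-=w_{i,t}(R_i)$ and $w^+=w_{i,t}(\cL)$.

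\begin{lemma}[Withheld evidence]\label{lem:withhold}
Let $0<p<q<1/2$, and suppose that
\begin{equation}\label{eq:star}
 e^{-4Jq}+q\ge\tfrac12+e^{-2J}.
\end{equation}
Then $\E[(w^+)^q(w^-)^{p-q}]\le C\,\E(w^+)^p$ for every rule, leaf and height $t$.
\end{lemma}

\begin{proof}
Condition on the state $(R,x_R)$ at which $i$ is generated. Let $\E'$ be the
expectation given only $x_{R\cap L(u_t)}$. The other generated leaves exert a
field in $[-J,J]$ on $u_t$. For nonnegative functions of the subtree, $\E'$ and
$\E[\,\cdot\mid x_R]$ therefore agree up to a factor $e^{2J}$. Put
$\varphi(y)=\E'(w^+/w^-)^y$. It suffices to show $\varphi(q)\le\varphi(p)$,
since we can then multiply by $(w^-)^p$ and average over states. As $\varphi$ is
convex, this follows from $\varphi(q)\ge\varphi(1/2)$, which we now prove.

Index the side subtrees of $u_1,\dots,u_t$ by $e$, and let $z_e$ be the value of
the path node to which $e$ is attached. Let $P_e^\pm$ be the law of the
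ungenerated leaves of $e$, given its generated leaves and $z_e=\pm1$. Put
$r_e=\frac12\log(P_e^+/P_e^-)$. This is the change of a message, so
$|r_e|\le2J$. Let $\pi$ be the law of the path given $x_{R\cap L(u_t)}$, and put
\[
 G=\prod_e\sqrt{P_e^+P_e^-},\qquad F=\E_\pi\exp\Bigl(\sum_ez_er_e\Bigr).
\]
Under $\E'$ the ungenerated side leaves have law $GF$, and $w^+/w^-=F^{-2}$
by~\eqref{eq:W}. With sums running over the values of these leaves, concavity of
$y\mapsto y^{1-2q}$ gives
\[
 \varphi(q)=\sum GF^{1-2q}\ge\E_\pi\prod_e\sum(P_e^{z_e})^{1-q}(P_e^{-z_e})^q,
 \qquad \varphi(\tfrac12)=\prod_e\sum\sqrt{P_e^+P_e^-}.
\]
It remains to show that $\E y^q\ge\E y^{1/2}$ for every random variable
$y\ge e^{-4J}$ with mean $1$. Put $\chi(y)=y^q-y^{1/2}+(\frac12-q)(y-1)$. Then
$\chi(1)=\chi'(1)=0$, and $\chi''$ has the sign of $y^{1/2-q}-4q(1-q)$. So
$\chi$ is concave up to some $y_0<1$, and it is convex and nonnegative from
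$y_0$ on. By~\eqref{eq:star}, $\chi(e^{-4J})\ge0$. Hence $\chi\ge0$ on
$[e^{-4J},\infty)$, and taking expectations finishes the proof.
\end{proof}

\subsection{Counting Heavy Leaves}\label{app:heavy}

\begin{proof}[Proof of Theorem~\ref{thm:binary}(iii)]
By parts (i) and (ii) and Theorem~\ref{thm:lower}, it remains to prove
$D_\eps\ge n^{\alpha_\ast-o(1)}$ for $b\ge10$ and $\theta>0.95$. Put $p=p_\ast$.

\emph{Choice of $q$.} We have $e^{-2J}<1/39$. Put $q=0.26/(2J-1.5)<0.121$. Since
$1-\sigma\le\frac{40}9e^{-2J}\le e^{1.5-2J}$, Lemma~\ref{lem:moments}(i) gives
$\Lambda(q)\le e^{-0.26(b-1)}<1/b$, so $p<q$. The left side of~\eqref{eq:star}
equals $e^{-0.52-3q}+q$. This function decreases on $[0,0.121]$ and exceeds
$0.534>\frac12+\frac1{39}$ at $0.121$. Hence Lemma~\ref{lem:withhold} applies.

\emph{A level that carries the $p$th moment.} The range of $W_\ell$ is covered
by $O(\ell)$ dyadic intervals. So some $\mu_\ell\le1$ satisfies
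$\mu_\ell^p\Pr(W_\ell\ge\mu_\ell)\ge c\Lambda(p)^\ell/\ell$. By
Lemma~\ref{lem:weights}(ii) and the independence of segments,
$\Pr(W_{k\ell}\ge(c\mu_\ell)^k)\ge\Pr(W_\ell\ge\mu_\ell)^k$. Fix $\ell$ large in
terms of $\zeta$, and put $\mu=(c\mu_\ell)^{1/\ell}\le1$ and
$N=b\Lambda(p)\mu^{-p}$. For all multiples $t$ of $\ell$,
\begin{equation}\label{eq:tail}
 \Pr(W_t\ge\mu^t)\ge(N/b)^te^{-\zeta t},\qquad \mu^4=bN^{-4/p}.
\end{equation}
The identity uses $b\Lambda(p)=b^{p/4}$. Since $\Lambda(4)\le\theta^4/T\le1/b$,
Markov's inequality and~\eqref{eq:tail} give $N\mu^4\le e^\zeta$. Thus
$N\ge(be^{-\zeta})^{\alpha_\ast}$, and $Ne^{-\zeta}>1$ for small $\zeta$.

\emph{Heavy leaves.} The law of $Z_{u_k}g_k(\cL)$ tends to $\nu$. The coupling
in the proof of Lemma~\ref{lem:stable}(i) therefore gives
$|\log w^+-\log W_t|\le\zeta t$, except with a probability that decays faster
than any exponential in $t$. Put $m_1=\mu^te^{-\zeta t}$. For large multiples
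$t$ of $\ell$,
\[
 \Pr(w^+\ge m_1)\ge\tfrac12(N/b)^te^{-\zeta t},\qquad
 \E(w^+)^p\le Ce^{\zeta t}\Lambda(p)^t .
\]
Put $m=m_1e^{-4\zeta t/(q-p)}$. By Markov's inequality and
Lemma~\ref{lem:withhold},
\[
 \Pr(w^+\ge m_1,\ w^-<m)\le Cm_1^{-q}m^{q-p}\,\E(w^+)^p\le C'(N/b)^te^{-2\zeta t}.
\]
So there is $t_0$, independent of $h$ and of the rule, such that for multiples
$t\ge t_0$ of $\ell$ each leaf is heavy with probability at least
$\frac14(N/b)^te^{-\zeta t}$.

\emph{Choice of the height.} Let the rule have divergence at most $\eps$, and
let $h\ge t_0+\ell$. Let $t$ be the least multiple of $\ell$ with $t\ge t_0$ and
$N^te^{-\zeta t}\ge8D$. If $t>h$, minimality gives
$D\ge cN^he^{-\zeta h}\ge c\,n^{\alpha_\ast}e^{-2\zeta h}$. If $t\le h$, then
$N^t\le CDe^{\zeta h}$, and \eqref{eq:collision} and~\eqref{eq:tail} give
\[
 \eps\ge c\,n\,(N\mu^4/b)^te^{-O(\zeta h)}
 =c\,n\,N^{-t/\alpha_\ast}e^{-O(\zeta h)}
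 \ge c'\,n\,D^{-1/\alpha_\ast}e^{-O(\zeta h)}.
\]
In both cases $D\ge c\,n^{\alpha_\ast-O(\zeta)}$, and $\zeta$ is arbitrarily
small.
\end{proof}

\section{The Peak and Strong Correlations}\label{app:shape}

This appendix proves Corollary~\ref{cor:peak} and Proposition~\ref{prop:fixed}.
Write $\alpha(\beta)=\log b/(4\log(1/\beta))$ and
$\beta_\ast=\Lambda(p_\ast)^{1/p_\ast}$, so that
$\alpha_\ast=\alpha(\beta_\ast)$.

\begin{proof}[Proof of Corollary~\ref{cor:peak}]
For $x>1/2$ the exponent is $1/(4x)$ in both models
\citep[Section~4]{wll2026}. For $x=1/2$ it is $1/2$, by Theorem~\ref{thm:lower}
and Appendix~\ref{app:gauss}. For $x<1/2$, Section~\ref{sec:gauss} and
Theorem~\ref{thm:binary} give all claims except the binary asymptotics.

By Lemma~\ref{lem:weights}(i), $w_{i,t}(R)\ge\beta_0^t$ with
$\beta_0=\theta e^{-2(b-1)J}$. If $D\le n/2$, apply~\eqref{eq:collision} with
$m=\beta_0^t$ and $t=\lceil\log_b(2D)\rceil$. This gives
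$D_\eps\ge c\min\{n,n^{\alpha(\beta_0)}\}$. For $\theta$ near $1$,
Lemma~\ref{lem:moments}(i) gives $p_\ast\le1/2$, and hence
$\beta_0\le\beta_\ast\le(1-\sigma)^{b-1}$. Both bounds on $\beta_\ast$ have
logarithm $(b-1)\log(1-\theta)+O(1)$ as $\theta\to1$, while
$\asp=O(1-\theta)$. Theorem~\ref{thm:binary}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Put $\beta_1=\theta\eta^{b-1}$. For a fixed set $R$, the computation
in~\eqref{eq:half} applies with one factor for each message, and each factor is
at least $\sech J=\sqrt\eta$. Hence
$\E w_{i,t}(R)^2\ge(\E w_{i,t}(R)^{1/2})^4\ge\beta_1^{2t}$. If $i,j\notin R$
meet at height $t$, then $w_{i,t-1}(R)$ and $w_{j,t-1}(R)$ are independent, so
Lemma~\ref{lem:weights} gives $I(X_i;X_j\mid X_R)\ge c\beta_1^{4t}$. For a fixed
schedule the count behind~\eqref{eq:collision} can be made after averaging over
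the values. It gives $\KL(P\|Q)\ge c\beta_1^{4t}(n-Dn/b^t)$, and therefore
$D\ge c\min\{n,n^{\alpha(\beta_1)}\}$.

By the preceding proof, $\aB=\alpha(\beta_\ast)$ for $\theta$ near $1$, and
$p=p_\ast$ is of order $1/\log(1/\eta)$. It remains to show
$\beta_\ast<\beta_1$. In $\E\,\Xi^{-2p}=\int\Xi^{1-2p}\,dG^{\otimes\ell}$, apply
the subadditivity of $y\mapsto y^{1-2p}$ to the sum that defines $\Xi$. The flip
probability is at most $\eta$, so
\[
 \lambda(p)\le(1+\eta^{1-2p})\,(\E e^{-2p\xi'})^{b-1}.
\]
Put $f=(1-|\tanh\xi'|)/2$. By~\eqref{eq:capacity},
$\E f(1-f)\le(1-\sigma)/4\le\eta/2$, and so $\E f\le\eta$. Jensen's inequality
gives
\[
 \E e^{-2p\xi'}=\E\bigl[(1-f)^{1-p}f^p+f^{1-p}(1-f)^p\bigr]
 \le(\eta/2)^p+\eta^{1-p}.
\]
As $\theta\to1$ we have $\eta^{-2p}=O(1)$ and $\eta/p\to0$. Thus
$\beta_\ast\le(1+o(1))\,\theta(\eta/2)^{b-1}$, which is less than $\beta_1$ for
$\theta$ near $1$.
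\end{proof}

\end{document}
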